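# A SHORT PROOF OF THE GRADIENT FORMULA FOR THE CLARKE SUBDIFFERENTIAL ON ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng showed that the Clarke subdifferential of a locally Lipschitz real-valued function on an open subset of an Asplund space is the weak\*-closed convex hull of the weak\* sequential limits of nearby Fréchet derivatives. That proof rests on Preiss' differentiability theorem. This note gives a short proof of the formula which includes a new proof of Preiss' theorem. The method is to nearly maximize a directional derivative penalized by the squared error of its own difference quotients. No renorming, separable reduction, Gâteaux differentiability theorem or variational principle is used.

2020 *Mathematics Subject Classification.* 49J50, 49J52, 46G05.

*Key words and phrases.* Clarke subdifferential, Preiss' theorem, Asplund space, maximal function.

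## 1. Introduction

Let $f$ be a locally Lipschitz real-valued function on an open subset $G$ of a real Banach space $X$. Its Clarke derivative and Clarke subdifferential at $x\in G$ are
$$f^\circ(x,h)=\limsup_{y\to x,\ t\to0^+}\frac{f(y+th)-f(y)}{t},\qquad \partial f(x)=\{x^*\in X^*:\langle x^*,\cdot\rangle\le f^\circ(x,\cdot)\}.$$
Write $\mathcal G_F(f)$ for the set of points at which the Fréchet derivative $\nabla f$ exists. In finite dimensions, Clarke [1, Theorem 2.5.1] recovered $\partial f(x)$ from limits of gradients by means of Rademacher's theorem. Zheng [9, Theorem 3.1] obtained the corresponding formula
$$\partial f(x)=\overline{\mathrm{co}}^{w^*}\Big\{w^*\text{-}\lim_{k\to\infty}\nabla f(x_k):\ x_k\to x,\ x_k\in\mathcal G_F(f)\Big\}\tag{1.1}$$
when $X$ is an Asplund space, that is, when continuous convex functions on open convex subsets of $X$ are Fréchet differentiable on dense $G_\delta$ sets.

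Since $\partial f(x)\neq\emptyset$, formula (1.1) implies that $\mathcal G_F(f)$ is dense in $G$. This is Preiss' theorem [8], which is quoted in [9] together with its mean value estimate. The difficulty of (1.1) lies there. Preiss' proof is an iteration with a new renorming at each stage. Lindenstrauss and Preiss [6] gave a simpler proof using weak\* slices of sets of Gâteaux derivatives. Lindenstrauss, Preiss and Tišer [7] gave another through a variational principle for incomplete spaces. These proofs reach general Asplund spaces by separable reduction.

This note proves (1.1), and Preiss' theorem with it, directly from the definition of an Asplund space. The only other tools are differentiation on the real line, the Hardy–Littlewood maximal inequality, the separation theorem and the elementary properties of $f^\circ$.

Several ideas are borrowed. Preiss [8] introduced the search for an almost maximal directional derivative, its improvement along a path of two segments, and the square root estimate of which Lemma 2.1 is a variant (cf. [8, Lemma 3.4] and [2, Sections 3 and 4]). Maximal inequalities and quadratic penalties on difference quotients also belong to this line of work (cf. [6, 7]). Lemma 2.3 is a one-scale form of Fabian's subdifferentiability theorem [3], proved by the maximal slope argument of Fitzpatrick [4].

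The simplification comes from the functional $J_\rho$ in (2.2). It compares the difference quotients at a point with the derivative at that same point, and not with data from earlier steps. Each step can therefore replace $J_\rho$ by the same functional at a smaller scale (Lemma 2.4). No perturbations accumulate, and the function and the norm never change. The directions are handled by differentiating one sublinear function per step.

## 2. Preliminaries

The standing assumptions of this section are:

**A1)** $X\ne\{0\}$ is an Asplund space.

**A2)** $f:X\to\mathbb R$ is $1$-Lipschitz.

Open balls are denoted by $B(x,r)$. For $p=(x,e)\in X\times X$ and $t\ne0$, put $q_t(p)=(f(x+te)-f(x))/t$. If also $p'=(x',e')$, then
$$|q_t(p')-q_t(p)|\le\|e'-e\|+2\|x'-x\|/|t|.\tag{2.1}$$
Let $M$ be the set of pairs $p=(x,e)$ such that $\|e\|<1$ and the two-sided limit $s(p)=\lim_{t\to0}q_t(p)$ exists. Fix $\kappa=10^{-4}$. For $p\in M$ and $\rho>0$, define
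$$\omega_\rho(p)=\sup_{0<|t|\le\rho}|q_t(p)-s(p)|,\qquad J_\rho(p)=s(p)-\kappa\,\omega_\rho(p)^2.\tag{2.2}$$
On $M$ we have $|q_t|\le1$, $|s|\le1$, $\omega_\rho\le2$ and $|J_\rho|\le2$. Moreover, $\omega_\rho(p)\to0$ as $\rho\to0^+$. Finally, put
$$D(x,x^*)=\limsup_{z\to0}\frac{|f(x+z)-f(x)-\langle x^*,z\rangle|}{\|z\|}.$$

We use the maximal inequality [5] in the following form: if $u\in L^2(\mathbb R)$ and $u^*(\tau)=\sup_{t\neq\tau}\frac1{t-\tau}\int_\tau^t|u|$, then
$$\int(u^*)^2\le8\int u^2.\tag{2.3}$$
(Each of the two one-sided maximal operators has $L^2$ norm at most $2$.) We also use the facts that the Clarke derivative of an $L$-Lipschitz function is sublinear and $L$-Lipschitz in the direction, and upper semicontinuous in the point [1, Proposition 2.1.1].

**Lemma 2.1.** *Let $R>1$, and let $\psi:[-R,R]\to\mathbb R$ be $3$-Lipschitz. Suppose that $a:=|\psi(0)|\in(0,1]$ and that $|\psi(t)|\le a^2|t|/10$ for $1\le|t|\le R$. Then there is $\tau\in(-1,1)\setminus\{0\}$ such that $g:=\psi'(\tau)$ exists, $g>a/8$, and*
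$$|\psi(t)-\psi(\tau)|\le26\sqrt g\,|t-\tau|\qquad\forall t\in[-R,R].$$

*Proof.* Let $u=\psi'$ on $[-1,1]$ and $u=0$ elsewhere, and put $I=\int|u|$. Since $|\psi(\pm1)|\le a/10$, we have $I\ge9a/5$ and $\int u^+\ge I/2-a/10$. Let
$$E=\{t:\ 0<|t|<1-a/24,\ \psi'(t)\text{ exists and }\psi'(t)>a/8\}.$$
The integral of $u^+$ outside $E$ is at most $2\cdot a/8+3\cdot a/12=a/2$. Hence $\int_Eu\ge I/2-3a/5\ge I/6>0$, and (2.3) gives
$$\int_E(u^*)^2\le 8\int u^2\le24I\le144\int_Eu.$$
So some $\tau\in E$ satisfies $u^*(\tau)\le12\sqrt g$, where $g=\psi'(\tau)$. This proves the estimate for $|t|\le1$, with constant $12$.

If $1<t\le R$, then $t-\tau\ge t-1+a/24\ge a(t+1)/48$. As $a\le\sqrt a\le\sqrt{8g}$,
$$|\psi(t)-\psi(1)|\le a^2(t+1)/10\le4.8\,a(t-\tau)\le14\sqrt g\,(t-\tau).$$
Adding the estimate for $|\psi(1)-\psi(\tau)|$ settles this case. The case $t<-1$ is symmetric. □

The next lemma turns a failure of differentiability into an increase of $J_\rho$.

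**Lemma 2.2.** *Let $p=(x,e)\in M$, $x^*\in X^*$, $\rho>0$ and $0<\eta\le\varepsilon$ satisfy*
$$\omega_\rho(p)\le\varepsilon,\qquad\|e\|+\eta<1,\qquad\eta(1+\|x^*\|)\le1.$$
*If $D(x,x^*)>8\varepsilon$, then there are pairs $p'=(x',e')\in M$, with $x'$ arbitrarily close to $x$, such that $\|e'-e\|=\eta$ and*
$$J_\rho(p')>J_\rho(p)+\langle x^*,e'-e\rangle+\varepsilon\eta/2.$$

*Proof.* Fix $\sigma\in(0,\rho)$ with $\omega_{2\sigma}(p)\le(8\varepsilon\eta)^2/10$. There are arbitrarily small $r\in(0,\eta\sigma/2)$ for which some $v$ with $\|v\|=\eta$ satisfies
$$a:=|f(x+rv)-f(x)-r\langle x^*,v\rangle|/r>8\varepsilon\eta.$$
Note that $a\le1$ and $|\langle x^*,v\rangle|\le a+\eta$. For $|t|\le R:=2\sigma/r$, put
$$\varphi(t)=(1-|t|)^+,\qquad\gamma(t)=x+r\big(te+\varphi(t)v\big),$$
$$\psi(t)=\frac{f(\gamma(t))-f(x)}r-t\,s(p)-\varphi(t)\langle x^*,v\rangle.$$
Then $\psi$ is $3$-Lipschitz, $|\psi(0)|=a$, and $\psi(t)=t(q_{rt}(p)-s(p))$ for $1\le|t|\le R$. Thus Lemma 2.1 applies and provides $\tau$ and $g$. Since $\eta^2\le\varepsilon\eta<a/8<g\le3$,
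$$\eta\le\sqrt g,\qquad a\le3\sqrt g,\qquad g\le2\sqrt g.\tag{2.4}$$

Let $x'=\gamma(\tau)$ and $e'=e+\varphi'(\tau)v$. Then $\|x'-x\|\le r$ and $\|e'-e\|=\eta$. Because $\gamma$ is affine near $\tau$, the pair $p'=(x',e')$ lies in $M$ and
$$s(p')=s(p)+\langle x^*,e'-e\rangle+g.\tag{2.5}$$
We estimate $\omega_\rho(p')$ separately at scales below and above $\sigma$.

For $0<|t|\le\sigma/r$, we have $|\tau+t|\le R$ and $\|x'+rte'-\gamma(\tau+t)\|\le2r\eta|t|$. The definition of $\psi$, Lemma 2.1 and (2.4) therefore give
$$|q_{rt}(p')-s(p)|\le26\sqrt g+|\langle x^*,v\rangle|+2\eta\le32\sqrt g.$$
Letting $t\to0$ gives the same bound for $|s(p')-s(p)|$. Hence $\omega_\sigma(p')^2\le4096\,g$.

For $\sigma\le|t|\le\rho$, (2.1) gives $|q_t(p')-q_t(p)|\le2\eta$, and (2.5) gives $|s(p')-s(p)|\le9g+\eta$. Write $\omega=\omega_\rho(p)$. Using $\omega\eta\le\varepsilon\eta<g$, $\omega\le2$ and (2.4), we obtain
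$$|q_t(p')-s(p')|^2\le(\omega+3\eta+9g)^2\le\omega^2+6g+36g+(21\sqrt g)^2=\omega^2+483\,g.$$

Together these estimates show that $\omega_\rho(p')^2\le\omega_\rho(p)^2+4096\,g$. Since $4096\kappa<1/2$ and $g>\varepsilon\eta$, the conclusion follows from (2.5). □

The Asplund property supplies an inequality in the opposite direction.

**Lemma 2.3.** *Let $S\subset X\times X$, $J:S\to[-2,2]$, $p_0=(x_0,e_0)\in S$ and $\delta\in(0,1)$. Then there are $p_1=(x_1,e_1)\in S$, $x^*\in X^*$ and $\eta>0$ such that*
$$\|e_1-e_0\|<\delta,\qquad J(p_1)>J(p_0)-\delta,\qquad\eta(1+\|x^*\|)\le\delta,$$
*and, for all $p=(x,e)\in S$ with $\|e-e_1\|\le2\eta$,*
$$J(p)\le J(p_1)+\langle x^*,e-e_1\rangle+\delta\eta.$$

*Proof.* Put $L=10/\delta$ and $V=B(e_0,\delta/(2L))$. For $b,w\in X$, define
$$W(b)=\sup_{(x,e)\in S}\big(J(x,e)-L\|e-b\|\big),\qquad P(w)=\sup_{b\in V}W^\circ(b,w).$$
Both functions are $L$-Lipschitz, and $P$ is sublinear. Integration along segments shows that $W(b')-W(b)\le P(b'-b)$ for $b,b'\in V$.

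By A1), $P$ has a Fréchet derivative $x^*$ at some $w_0$. Choose $\lambda>0$ such that
$$P(w_0+w)\le P(w_0)+\langle x^*,w\rangle+\delta\lambda/4\qquad\text{for }\|w\|\le2\lambda.$$
By the definition of $P(w_0)$, there are $b\in V$ and $t>0$ with
$$W(b)-W(b-tw_0)>t\big(P(w_0)-\delta\lambda/4\big).$$
We can take $b$ close to a fixed point of $V$ and $t$ arbitrarily small. So, with $\eta=t\lambda$, we may require that $b-tw_0\in V$, $B(b,3\eta)\subset V$ and $\eta(1+\|x^*\|)\le\delta$. For $\|w\|\le2\eta$, it follows that
$$W(b+w)-W(b)\le P(tw_0+w)-tP(w_0)+\delta\eta/4\le\langle x^*,w\rangle+\delta\eta/2.$$

Choose $p_1=(x_1,e_1)\in S$ with $J(p_1)-L\|e_1-b\|>W(b)-\delta\eta/2$. If $p=(x,e)\in S$ and $\|e-e_1\|\le2\eta$, then
$$J(p)-L\|e_1-b\|\le W(b+e-e_1)\le J(p_1)-L\|e_1-b\|+\langle x^*,e-e_1\rangle+\delta\eta,$$
as required. Finally, $W(b)>J(p_0)-\delta/2$, so $J(p_1)-L\|e_1-b\|>J(p_0)-\delta$. This gives $J(p_1)>J(p_0)-\delta$ and $\|e_1-b\|<5/L=\delta/2$. Hence $\|e_1-e_0\|<\delta$. □

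For $p=(x,e)\in M$ and $r\in(0,1)$, let
$$U_r(p)=B(x,r^2)\times B(e,r^2),\qquad N_r(p)=\{p'\in M\cap U_r(p):\ J_r(p')>J_r(p)-r\}.$$
Note that $p\in N_r(p)$.

**Lemma 2.4.** *Let $p\in M$, $\rho>0$ and $c<J_\rho(p)$. Then $J_\rho>c$ on $N_r(p)$ for all sufficiently small $r$.*

*Proof.* On $[-1,1]^2$, the function $\Psi(s,q)=s-\kappa(q-s)^2$ is increasing and $2$-Lipschitz in $s$, and $1$-Lipschitz in $q$. Also,
$$J_\rho(p')=\inf_{0<|t|\le\rho}\Psi(s(p'),q_t(p'))\qquad\forall p'\in M.\tag{2.6}$$
Let $r<\min\{\rho,1\}$, $\alpha_r=r+\kappa\omega_r(p)^2$ and $p'\in N_r(p)$. Then $s(p')\ge J_r(p')>s(p)-\alpha_r$.

The terms of (2.6) with $|t|\le r$ are at least $J_r(p')>J_\rho(p)-\alpha_r$. For $r\le|t|\le\rho$, (2.1) gives $|q_t(p')-q_t(p)|\le3r$. The corresponding terms are therefore at least
$$\Psi(s(p),q_t(p))-2\alpha_r-3r\ge J_\rho(p)-2\alpha_r-3r.$$
Since $\alpha_r\to0$ as $r\to0^+$, the lemma follows. □

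## 3. Main result

We begin with Preiss' theorem, in a form that contains the mean value estimate.

**Theorem 3.1.** *Assume A1) and A2). For every $p_0=(x_0,e_0)\in M$ and $\theta>0$, there is $x\in\mathcal G_F(f)$ such that $\|x-x_0\|<\theta$ and $\langle\nabla f(x),e_0\rangle>s(p_0)-\theta$.*

*Proof.* We construct pairs $p_k=(x_k,e_k)\in M$ and radii $r_k\in(0,1)$, and write
$$U_k=U_{r_k}(p_k),\qquad N_k=N_{r_k}(p_k),\qquad c_k=J_{r_k}(p_k)-r_k,\qquad\delta_k=r_k^2/3.$$
Take $r_0$ so small that $r_0^2<\theta$, $\|e_0\|+r_0^2<1$ and $c_0-r_0^2>s(p_0)-\theta$.

Given $p_k$ and $r_k$, apply Lemma 2.3 to $M\cap U_k$, $J_{r_k}$, $p_k$ and $\delta_k$. We obtain $p_{k+1}\in N_k$, $x_k^*\in X^*$ and $\eta_k>0$ such that
$$\|e_{k+1}-e_k\|<\delta_k,\qquad\eta_k(1+\|x_k^*\|)\le\delta_k,\tag{3.1}$$
and
$$J_{r_k}(p')\le J_{r_k}(p_{k+1})+\langle x_k^*,e'-e_{k+1}\rangle+\delta_k\eta_k\tag{3.2}$$
whenever $p'=(x',e')\in M\cap U_k$ and $\|e'-e_{k+1}\|\le2\eta_k$. Put
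$$m_k=\max\{c_k,\ J_{r_k}(p_{k+1})-\delta_k\eta_k\}<J_{r_k}(p_{k+1}).$$
Using Lemma 2.4, choose $r_{k+1}<r_k/2$ so small that $J_{r_k}>m_k$ on $N_{k+1}$ and
$$\overline{U_{k+1}}\subset U_k,\qquad r_{k+1}^2(1+\|x_k^*\|)\le\delta_k\eta_k,\qquad\omega_{r_{k+1}}(p_{k+1})\le r_k.\tag{3.3}$$
In particular, $N_{k+1}\subset N_k$.

The pairs $p_k$ converge to some $p=(x,e)\in\bigcap_kU_k$. For $j>k$ we have $p_j\in N_{k+1}$, so
$$s(p_j)\ge J_{r_k}(p_j)>m_k\ge c_k.$$
By (3.3), $s(p_k)-c_k\to0$. Hence $\liminf_js(p_j)\ge\limsup_ks(p_k)$, and the sequences $s(p_k)$ and $c_k$ have a common limit $\bar s$. Fixing $t$ and letting $j\to\infty$ in $J_{r_k}(p_j)>m_k$, we get
$$\bar s-\kappa(q_t(p)-\bar s)^2\ge m_k\ge c_k\qquad\text{for }0<|t|\le r_k.$$
As $c_k\to\bar s$, this shows that $p\in M$, $s(p)=\bar s$, and
$$J_{r_k}(p)\ge m_k\qquad\forall k.\tag{3.4}$$

Let $\varepsilon_k=\max\{6\delta_k,\omega_{r_k}(p)\}$, so that $\varepsilon_k\to0$. We claim that $D(x,x_k^*)\le8\varepsilon_k$. By (3.1) and (3.3), every $e'$ with $\|e'-e\|=\eta_k$ satisfies $\|e'-e_{k+1}\|\le2\eta_k$ and $\|e'-e_k\|<r_k^2$. All these $e'$ lie in $B(e_0,r_0^2)$, so $\|e\|+\eta_k<1$. Now let $p'=(x',e')\in M$ with $x'\in B(x_k,r_k^2)$ and $\|e'-e\|=\eta_k$. Then (3.2), (3.3) and (3.4) give
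$$J_{r_k}(p')\le J_{r_k}(p)+\langle x_k^*,e'-e\rangle+3\delta_k\eta_k\le J_{r_k}(p)+\langle x_k^*,e'-e\rangle+\varepsilon_k\eta_k/2.$$
Since $B(x_k,r_k^2)$ is a neighborhood of $x$, the claim follows from Lemma 2.2, applied with $x_k^*$, $r_k$, $\eta_k$ and $\varepsilon_k$.

The claim implies $\|x_j^*-x_k^*\|\le8(\varepsilon_j+\varepsilon_k)$. Thus $x_k^*$ converges in norm to some $x^*$, and $D(x,x^*)=0$. In other words, $x\in\mathcal G_F(f)$. Finally, $\|x-x_0\|<r_0^2<\theta$ and, by (3.4),
$$\langle\nabla f(x),e_0\rangle\ge s(p)-\|e-e_0\|\ge c_0-r_0^2>s(p_0)-\theta.\qquad\square$$

We can now prove both assertions of [9, Theorem 3.1].

**Theorem 3.2.** *Suppose that $X$ is an Asplund space, $G\subset X$ is open, $f:G\to\mathbb R$ is locally Lipschitz and $x\in G$. Then*
$$f^\circ(x,h)=\limsup_{y\to x,\ y\in\mathcal G_F(f)}\langle\nabla f(y),h\rangle\qquad\forall h\in X,\tag{3.5}$$
*where $y=x$ is allowed, and formula (1.1) holds.*

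*Proof.* We may assume that $X\neq\{0\}$ and, after scaling, that $f$ is $1$-Lipschitz on a ball $V\subset G$ centered at $x$. The assertions are local, so we may replace $f$ by $\inf_{y\in V}(f(y)+\|\cdot-y\|)$, which agrees with $f$ on $V$. Then A2) holds.

The inequality $\ge$ in (3.5) follows from $\langle\nabla f(y),h\rangle\le f^\circ(y,h)$ and the upper semicontinuity of $f^\circ(\cdot,h)$. For the reverse inequality we may assume $\|h\|<1$. Take $y_k\to x$ and $t_k\to0^+$ with $q_{t_k}(y_k,h)\to f^\circ(x,h)$. A Lipschitz function of one variable is the integral of its derivative. Hence there is $z_k\in[y_k,y_k+t_kh]$ with $(z_k,h)\in M$ and $s(z_k,h)\ge q_{t_k}(y_k,h)$. Theorem 3.1 gives $x_k\in\mathcal G_F(f)$ such that
$$\|x_k-z_k\|<1/k,\qquad\langle\nabla f(x_k),h\rangle>q_{t_k}(y_k,h)-1/k.$$
Since $x_k\to x$, this proves (3.5).

Let $A$ be the set of weak\* limits in (1.1). By (3.5), $A\subset\partial f(x)$. By A1), the continuous convex function $f^\circ(x,\cdot)$ is Fréchet differentiable on a dense set. Let $h$ be a point of this set, and let $x^*$ be the derivative at $h$. Choose $x_k\to x$ in $\mathcal G_F(f)$ with $\langle\nabla f(x_k),h\rangle\to f^\circ(x,h)$. We now use Šmulian's classical argument. For $w\in X$ and $t>0$, (3.5) gives
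$$\limsup_{k\to\infty}\langle\nabla f(x_k),w\rangle\le\frac{f^\circ(x,h+tw)-f^\circ(x,h)}t.$$
Letting $t\to0^+$, and doing the same for $-w$, we see that $\nabla f(x_k)\to x^*$ in the weak\* topology. Hence $x^*\in A$ and $\langle x^*,h\rangle=f^\circ(x,h)$.

The support function of the nonempty bounded set $A$ thus agrees with $f^\circ(x,\cdot)$ on a dense set. Both functions are continuous, so they agree everywhere. The separation theorem now gives $\partial f(x)=\overline{\mathrm{co}}^{w^*}(A)$. □

## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] M. Doré and O. Maleva, *A compact null set containing a differentiability point of every Lipschitz function*, Math. Ann. **351** (2011), 633–663; arXiv:0804.4576.

[3] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

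[4] S. Fitzpatrick, *Differentiation of real-valued functions and continuity of metric projections*, Proc. Amer. Math. Soc. **91** (1984), 544–548.

[5] G. H. Hardy and J. E. Littlewood, *A maximal theorem with function-theoretic applications*, Acta Math. **54** (1930), 81–116.

[6] J. Lindenstrauss and D. Preiss, *A new proof of Fréchet differentiability of Lipschitz functions*, J. Eur. Math. Soc. **2** (2000), 199–216.

[7] J. Lindenstrauss, D. Preiss and J. Tišer, *Fréchet differentiability of Lipschitz functions via a variational principle*, J. Eur. Math. Soc. **12** (2010), 385–412.

[8] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal. **91** (1990), 312–345.

[9] X. Y. Zheng, *Clarke subdifferential for Lipschitz functions on Asplund spaces*, Pure Appl. Funct. Anal. **8** (2023), 1565–1571.
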